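\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\de}{\delta}
\newcommand{\Po}{{\rm Po}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\ph}{\hat p}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}\ \ }
\newcommand{\qed}{\hfill$\Box$}

\begin{document}
\title{Nearly Minimax Bayesian Prediction for Arbitrarily Stratified Count Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction of Poisson counts with mean $B\la$ from Poisson counts with mean $A\la$ under Kullback--Leibler loss. Here $\la\in[0,\infty)^m$, and $A$ and $B$ are arbitrary nonnegative matrices, with $A$ of rank $m$. Let $G$ be the supremum over $\la$ of $\frac12\log\det(\Id+I_A^{-1}I_B)$, where $I_A$ and $I_B$ are the Fisher information matrices. We prove that the minimax risk lies between $G$ and $G+18m$. The upper bound is achieved, for all $B$ at once, by one explicit proper prior, and the resulting predictive density is admissible whenever $G$ is finite. The order of the remainder cannot be improved: for some $c>0$ and all large $m$, there are designs whose minimax risk exceeds $G+cm$. We also compute $G$ for predicting cell counts with a common exposure from cell counts and any family of overlapping aggregates.
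\end{abstract}

\section{Introduction}
For normal data, the theory of predictive densities covers general linear models. If the observed and future data have information matrices $I_A$ and $I_B$ and known variances, the minimax Kullback--Leibler risk is $\frac12\log\det(\Id+I_A^{-1}I_B)$. It is attained by the uniform prior, whatever the future design may be; see Liang and Barron (2004) and George and Xu (2008).

For counts, the finite-sample theory has relied on special designs. Komaki (2004, 2006) obtained admissible shrinkage procedures when there is one count per parameter, and Komaki (2015) allowed unequal exposures. For such diagonal designs, Li (2023) and Li and Komaki (2022) showed that the risk under the Jeffreys prior is within a factor $1.04$ of the minimax risk. Hamura (2021) pointed out that little was known when counts outnumber parameters. He studied counts for cells together with independent counts for nested groups of cells. He proved minimaxity for one group under standardized squared error, gave domination results under entropy loss, and formulated the predictive problem for a hierarchy with arbitrary observed and future exposures. His risk comparisons use a factorization of the likelihood along the hierarchy, which is in general lost when exposures are unequal or strata overlap.

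We treat all of these designs together. We observe $X\sim\Po(A\la)$ and predict $Y\sim\Po(B\la)$, where $\la\in[0,\infty)^m$, the matrices are nonnegative, and $A$ has rank $m$. Our main result is that the normal formula, maximized over $\la$, gives the minimax risk to within $18m$. The remainder does not depend on the number of strata, their overlaps or their exposures, and no lower bound on the means is needed. The prior adds the Jeffreys priors of all faces of the orthant and then shrinks toward the origin. It does not depend on $B$.

The normal formula corresponds to the limit of large counts, and it is natural to guess that it is exact. We show that it is not, and that its largest error over all designs is of order $m$. The main theorem is informative when $G$ is large compared with $m$, that is, when the future data are much more precise than the observed data in some directions. The constant $18$ is not optimized, and for diagonal designs with moderate exposure ratios the factor $1.04$ above is sharper.

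Some related results concern mixtures of known densities, which are the fixed-sample analogue of our model. For an arbitrary dictionary, Cover and Ordentlich (1996) bounded the cumulative regret, and Compton et al.\ (2026) found the minimax rate for predicting one further observation. In both cases past and future observations have the same distribution. Adding boundary mass to the Jeffreys prior goes back to Xie and Barron (1997), and Miyamoto, Barron and Takeuchi (2023) code the faces of a mixture family separately. Those results are asymptotic for a fixed family. In the normal model, Mourtada (2023) expressed the minimax regret through intrinsic volumes, which for a polytope are sums over faces.

Section \ref{sec:main} contains the main results. Section \ref{sec:strata} treats stratified designs and shows that the ordinary Jeffreys prior can miss even the leading term of the minimax risk. All proofs are collected in the Appendix.

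\section{Main Results}
\label{sec:main}
\subsection{The problem}
A \emph{design} is a nonnegative matrix with $m$ columns and no zero row. For a design $A$ with rows $a_j^\top$, we write $X\sim\Po(A\la)$ if the $X_j\sim\Po(a_j^\top\la)$ are independent. The Fisher information is
\[
I_A(\la)=\sum_j\frac{a_ja_j^\top}{a_j^\top\la},\qquad \la\in(0,\infty)^m .
\]
Let $A$ be a design of rank $m$ and let $B$ be any design. Let $X\sim\Po(A\la)$ and $Y\sim\Po(B\la)$ be independent. The risk of a predictive density $\ph(y;X)$ and the minimax risk are
\[
R(\la,\ph)=E_\la\Big[\log\frac{p(Y|\la)}{\ph(Y;X)}\Big],\qquad
V(A,B)=\inf_{\ph}\sup_{\la\in[0,\infty)^m}R(\la,\ph).
\]
We compare $V(A,B)$ with
\[
G(A,B)=\sup_{\la\in(0,\infty)^m}\frac12\log\frac{\det\{I_A(\la)+I_B(\la)\}}{\det I_A(\la)}\in[0,\infty].
\]

\subsection{A shrinkage prior}
For $F\subset\{1,\dots,m\}$, let $\Theta_F$ be the set of $\nu\in[0,\infty)^m$ whose support is $F$. A subscript $F$ denotes a subvector or a principal submatrix, and empty determinants equal $1$. The information of the submodel $\Theta_F$ is
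\[
I_{A,F}(\nu)=\sum_{j:\,a_{j,F}\ne0}\frac{a_{j,F}a_{j,F}^\top}{a_j^\top\nu},\qquad\nu\in\Theta_F .
\]
Let $J_A$ be the measure on $[0,\infty)^m$ whose restriction to each $\Theta_F$ is
\[
(2\pi)^{-|F|/2}\{\det I_{A,F}(\nu)\}^{1/2}\,d\nu_F .
\]
In particular, it has unit mass at the origin. Our prior is
\[
\pi_A(d\nu)\propto\Big(m+\sum_ja_j^\top\nu\Big)^{-m}J_A(d\nu).
\]

\begin{lem}
\label{lem:prior}
The prior $\pi_A$ is proper. If $T$ is the design formed by the rows of $A$ and $B$ together and $G(A,B)<\infty$, then $J_T\le e^{G(A,B)}J_A$.
\end{lem}

The next theorem is the main technical step. It is a version of the expansion of Clarke and Barron (1994) that holds uniformly over all designs and arbitrarily close to the boundary.

\begin{thm}
\label{thm:marginal}
Let $A$ be a design of rank $m$, let $\mathcal S$ be any set of its rows, and put $\omega(\nu)=(m+\sum_{j\in\mathcal S}a_j^\top\nu)^{-m}$. Then for every $\la\in(0,\infty)^m$,
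\[
-\frac{37}{4}m\le E_\la\Big[\log\int\frac{p(X|\nu)\,\omega(\nu)}{p(X|\la)\,\omega(\la)}\,J_A(d\nu)\Big]\le\frac{33}{4}m .
\]
\end{thm}

\subsection{Near minimaxity and admissibility}
Let $\ph_A(y;X)=E_{\pi_A}[p(y|\la)\mid X]$ be the Bayesian predictive density.

\begin{thm}
\label{thm:main}
Let $A$ be a design of rank $m$. For every design $B$,
\[
G(A,B)\le V(A,B)\le\sup_{\la\in[0,\infty)^m}R(\la,\ph_A)\le G(A,B)+18m .
\]
If $G(A,B)<\infty$, then $\ph_A$ is admissible on $[0,\infty)^m$.
\end{thm}

Thus $V$ is finite exactly when $G$ is. Along any sequence of problems with $G<\infty$ and $G/m\to\infty$, both $V$ and the maximum risk of $\ph_A$ are asymptotic to $G$. The dimension and both designs may vary along the sequence.

\subsection{Sharpness}
\begin{thm}
\label{thm:sharp}
There is an integer $m_0$ with the following property. For every $m$, there are designs $A$ and $B$, with $A$ of rank $m$ and $G(A,B)<\infty$, such that
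\[
V(A,B)\ge G(A,B)+\lfloor m/m_0\rfloor .
\]
\end{thm}

Together with Theorem \ref{thm:main}, this shows that the supremum of $V-G$ over designs with finite $G$ is of exact order $m$ as $m\to\infty$.

\section{Stratified Designs}
\label{sec:strata}
\subsection{Overlapping strata}
Let $S_1,\dots,S_n$ be nonempty sets of cells in $\{1,\dots,m\}$ that include all the singletons. Suppose that
\begin{equation}
X_j\sim\Po\Big(r_j\sum_{i\in S_j}\la_i\Big),\qquad r_j>0 .\label{eq:strata}
\end{equation}
If the same survey is to be repeated with all exposures multiplied by $s>0$, then $B=sA$ and $G=(m/2)\log(1+s)$. If only the cell counts are to be predicted, the answer is combinatorial. For an ordering $\sigma$ of the cells, let $r_k^\sigma$ be the sum of $r_j$ over the strata that contain $\sigma(k)$ but none of $\sigma(1),\dots,\sigma(k-1)$.

\begin{thm}
\label{thm:strata}
For the design (\ref{eq:strata}) and $s>0$,
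\[
G(A,s\,\Id)=\max_\sigma\frac12\sum_{k=1}^m\log\Big(1+\frac{s}{r_k^\sigma}\Big).
\]
\end{thm}

\subsection{A hierarchical model}
Consider the model of Hamura (2021, Section 4). It has $N_d=n_1\cdots n_d$ strata at level $d=0,\dots,D$, all with unit exposure, and $m=N_D$. Any $k$ cells meet at most $\min(k,N_d)$ strata of level $d$. Order the cells so that, for every $d$, the first $N_d$ lie in distinct strata of level $d$. This ordering attains all the bounds at once, so its vector $r^\sigma$ majorizes that of any other ordering. Theorem \ref{thm:strata} gives
\[
G(A,s\,\Id)=\frac12\log\Big(1+\frac s{D+1}\Big)+\frac12\sum_{d=1}^D(N_d-N_{d-1})\log\Big(1+\frac s{D+1-d}\Big).
\]

\subsection{Comparison with the Jeffreys prior}
Let $\ph^{\rm J}$ be the predictive density under the usual benchmark $\{\det I_A(\la)\}^{1/2}d\la$. It satisfies no bound of the form $G+C(m)$, even when $B$ is a multiple of $A$.

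\begin{prp}
\label{prp:jeff}
\hfill
\begin{itemize}
\item[{\rm(i)}] If $A=\Id$ and $B=s(1,\dots,1)$, then $G=\frac12\log(1+s)$, whereas $R(0,\ph^{\rm J})=\frac m2\log(1+s)$.
\item[{\rm(ii)}] If $m=3$, the rows of $A$ are the indicators of $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, and $B=sA$, then $G=\frac32\log(1+s)$, whereas $\sup_\la R(\la,\ph^{\rm J})\ge2\log s-O(1)$ as $s\to\infty$.
\end{itemize}
\end{prp}

\section{Appendix}
\subsection{Auxiliary facts}
We write $|x|_Q^2=x^\top Qx$. If $P\succeq Q\succ0$, then
\begin{equation}
\frac{\det P_F}{\det Q_F}\le\frac{\det P}{\det Q},\qquad
\frac{\det(Q+\sum_kv_kv_k^\top)}{\det Q}\le\prod_k(1+|v_k|_{Q^{-1}}^2).\label{eq:det}
\end{equation}
The first inequality follows from monotonicity of Schur complements, and the second follows by adding one vector at a time. By the Cauchy--Schwarz inequality, for $\nu\in\Theta_F$ and $a\ge0$ with $a_F\ne0$,
\begin{equation}
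a_Fa_F^\top/a^\top\nu\preceq\diag(a_i/\nu_i)_{i\in F}.\label{eq:cs}
\end{equation}
We also use three published results. Mutual information is denoted by $\MI$.

\medskip\noindent
(BL) \emph{Geometric Brascamp--Lieb inequality} (Ball 1989). If $e_j\in\mathbb R^k$ are unit vectors, $c_j>0$ and $\sum_jc_je_je_j^\top=\Id$, then $\int\prod_j\varphi_j(e_j^\top x)^{c_j}dx\le\prod_j(\int\varphi_j)^{c_j}$ for integrable $\varphi_j\ge0$.

\medskip\noindent
(CB) \emph{Information asymptotics} (Clarke and Barron 1994). Let $M$ be a real matrix of full column rank. Let $\theta$ be uniform on a compact set $K$ with positive volume and null boundary, on which $M\theta>0$. If $Z_n\sim\Po(nM\theta)$, then as $n\to\infty$,
\[
\MI(\theta;Z_n)=\log{\rm vol}(K)+\frac12E\Big[\log\det\frac{nI_M(\theta)}{2\pi e}\Big]+o(1).
\]
Their theorem applies because $Z_n$ is sufficient for $n$ independent observations from the smooth identifiable family $\Po(M\theta)$.

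\medskip\noindent
(L) \emph{Determinantal coupling} (Lyons 2003, Theorem 6.2, with Strassen's theorem). Let $\Pi_1\preceq\dots\preceq\Pi_m$ be orthogonal projections on $\mathbb R^m$ of ranks $1,\dots,m$. There are random subsets $T_1\subset\dots\subset T_m$ of $\{1,\dots,m\}$ with $|T_k|=k$ and $P(T_k\cap S=\emptyset)=\det(\Id-\Pi_k)_S$ for all $k$ and $S$.

\subsection{Proofs}
\noindent{\bf Proof of Lemma \ref{lem:prior}.}\ \
Let $c_i>0$ be the column sums of $A$. By (\ref{eq:cs}), $\det I_{A,F}(\nu)\le\prod_{i\in F}c_i/\nu_i$. Hence the unnormalized mass of $\Theta_F$ is at most $\int(m+\sum_{i\in F}t_i)^{-m}\prod_{i\in F}t_i^{-1/2}dt$. This is finite since $|F|/2<m$.

For $\la>0$, (\ref{eq:det}) gives $\det I_T(\la)_F\le e^{2G}\det I_A(\la)_F$. Letting $\la\to\nu\in\Theta_F$ gives $\det I_{T,F}(\nu)\le e^{2G}\det I_{A,F}(\nu)$. \qed

\pf{Theorem \ref{thm:marginal}}
Fix $\la>0$ and put $\mu_j=a_j^\top\la$, $\La(\nu)=\sum_{j\in\mathcal S}a_j^\top\nu$ and $f(\nu)=p(X|\nu)/p(X|\la)$.

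We first regularize the information matrix, using a variant of the weights of Lewis (1978). For $w\ge0$, let
\[
d_j=\mu_j+w_j,\qquad Q=\sum_ja_ja_j^\top/d_j .
\]
The continuous map $w\mapsto(|a_j|_{Q^{-1}}^2/d_j)_j$ sends the simplex $\{w\ge0:\sum_jw_j=m\}$ into itself. By Brouwer's theorem we can fix $w$ such that
\[
w_j=|a_j|^2_{Q^{-1}}/d_j,\qquad\sum_jw_j=m .
\]
For $F\subset\{1,\dots,m\}$, put $w_j^F=a_{j,F}^\top(Q_F)^{-1}a_{j,F}/d_j$. Since $d_jw_j^F$ is the maximum of $2a_j^\top x-|x|_Q^2$ over $x$ supported on $F$, we have $w_j^F\le w_j$.

\medskip\noindent
{\it Step 1: a random point for the lower bound.}
Write $\de=\nu-\la$, $t_j=a_j^\top\nu/\mu_j$ and $\psi(t)=t-1-\log t$. Then
\[
\log f(\nu)=g^\top\de-\Phi(\nu),\qquad g=\sum_j\frac{X_j-\mu_j}{\mu_j}a_j,\qquad\Phi(\nu)=\sum_{j:\,X_j\ge1}X_j\psi(t_j).
\]
Define
\[
P=Q+\sum_jX_ja_ja_j^\top/\mu_j^2,\qquad\Psi(\nu)=\tfrac12|\de|_P^2+\Phi(\nu).
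\]
Given $X$, draw $\xi\sim{\rm N}(0,P)$. In Steps 1--3, let $\nu$ be the unique minimizer of the strongly convex function $\Psi(\nu)-\xi^\top\de$ on $[0,\infty)^m$, and let $F$ be its support. This is the objective perturbation device of Chaudhuri, Monteleoni and Sarwate (2011). The first-order condition, convexity of $\Phi$ and $\Phi(\la)=0$ give
\[
|\de|_P^2+\Phi(\nu)\le\xi^\top\de\le|\xi|_{P^{-1}}|\de|_P .
\]
Thus $|\de|_P\le|\xi|_{P^{-1}}$ and $\Phi(\nu)\le|\xi|^2_{P^{-1}}/4$, and so
\begin{equation}
E[|\de|_Q^2]\le E[|\de|_P^2]\le m,\qquad E[\Phi(\nu)]\le m/4 .\label{eq:moments}
\end{equation}

We have $\xi_F=(\nabla\Psi(\nu))_F$. On any face where $\Psi$ is finite, the map $\nu_F\mapsto(\nabla\Psi)_F$ is smooth and injective. The density of $\xi_F$ is at most $(2\pi)^{-|F|/2}(\det P_F)^{-1/2}$. By a change of variables on each face, the law of $\nu$ given $X$ has a density $\rho$ with respect to $J_A$, and
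\begin{equation}
\log\rho(\nu)\le\log\frac{\det(\nabla^2\Psi(\nu))_F}{\det P_F}+\frac12\log\frac{\det P_F}{\det Q_F}+\frac12\log\frac{\det Q_F}{\det I_{A,F}(\nu)} .\label{eq:rho}
\end{equation}
By Jensen's inequality, the expectation in the theorem is at least
\begin{equation}
E\Big[g^\top\de-\Phi(\nu)-\log\frac{\omega(\la)}{\omega(\nu)}-\log\rho(\nu)\Big].\label{eq:jensen}
\end{equation}

\medskip\noindent
{\it Step 2: the three terms in (\ref{eq:rho}).}
Note that $\nabla^2\Psi=P+\sum_{j:X_j\ge1}X_ja_ja_j^\top/(\mu_jt_j)^2$. Let $\gamma_j=X_ja_{j,F}^\top(P_F)^{-1}a_{j,F}/\mu_j^2$, so that $\sum_j\gamma_j\le m$. For $\gamma\ge0$ and $t>0$,
\[
\log(1+\gamma/t^2)\le4\gamma+4\psi(t).
\]
This is clear for $t\ge1/2$. For $t<1/2$, use $1+\gamma/t^2\le(1+4\gamma)/(2t)^2$ and note that $2\psi(t)+\log(2t)$ decreases on $(0,1/2]$ to a positive value. By (\ref{eq:det}), the first term of (\ref{eq:rho}) is therefore at most $4m+4\Phi(\nu)$, whose mean is at most $5m$.

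For the second term, apply both parts of (\ref{eq:det}), repeating the vector $a_j/\mu_j$ exactly $X_j$ times. Since $1+w_jd_j/\mu_j^2\le(1+w_j/\mu_j)^2$, the term is at most
\[
\frac12\sum_jX_j\log(1+w_jd_j/\mu_j^2)\le\sum_jX_jw_j/\mu_j ,
\]
whose mean is $m$.

For the third term, sum only over $j$ with $a_{j,F}\ne0$. By the Cauchy--Binet formula, the function $y\mapsto\log\det\sum_je^{y_j}a_{j,F}a_{j,F}^\top/d_j$ is convex. Its gradient at $0$ is $(w_j^F)_j$. Hence
\[
\log\frac{\det Q_F}{\det I_{A,F}(\nu)}\le\sum_jw_j^F\log\frac{a_j^\top\nu}{d_j}\le\sum_j\frac{w_j|a_j^\top\de|}{d_j}\le\Big(\sum_j\frac{w_j^2}{d_j}\Big)^{1/2}|\de|_Q\le\sqrt m\,|\de|_Q .
\]
So the third term has mean at most $m/2$. Altogether, $E[\log\rho(\nu)]\le13m/2$.

\medskip\noindent
{\it Step 3: the other terms in (\ref{eq:jensen}).}
Split $g=g_1+g_2$, where
\[
g_1=\sum_j\frac{X_j-d_j}{d_j}a_j,\qquad g_2=\sum_jX_j\frac{w_j}{d_j}\frac{a_j}{\mu_j}.
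\]
Separating variance and mean, and applying the Cauchy--Schwarz inequality to the mean, we get
\[
E[|g_1|_{Q^{-1}}^2]\le\sum_j\frac{\mu_jw_j}{d_j}+\sum_j\frac{w_j^2}{d_j}=m .
\]
Also, $|g_2^\top\de|\le(\sum_jX_jw_j^2/d_j^2)^{1/2}|\de|_P$, and $\sum_j\mu_jw_j^2/d_j^2\le m/4$. By (\ref{eq:moments}), $E[|g^\top\de|]\le3m/2$. Finally, since $\sum_{j\in\mathcal S}d_j\le m+\La(\la)$,
\[
\log\frac{\omega(\la)}{\omega(\nu)}\le\frac{m\sum_{j\in\mathcal S}a_j^\top\de}{m+\La(\la)}\le\frac{m|\de|_Q}{\{m+\La(\la)\}^{1/2}}\le\sqrt m\,|\de|_Q .
\]
Thus (\ref{eq:jensen}) is at least $-(\frac32+\frac14+1+\frac{13}2)m=-\frac{37}4m$. This proves the lower bound.

\medskip\noindent
{\it Step 4: a volume estimate for the upper bound.}
From now on, $\nu$ is a variable of integration. Let
\[
H(\nu)=\sum_j\Big(\sqrt{a_j^\top\nu}-\sqrt{\mu_j}\Big)^2 .
\]
This function is convex, vanishes at $\la$, and grows linearly. We show that
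\begin{equation}
\int e^{-H/4}\,dJ_A\le(18e^{17/12})^m .\label{eq:volume}
\end{equation}

Let $u>0$ maximize $\sum_i\log u_i-H(u)/12$. By convexity, $H(\nu)/12\ge H(u)/12+\sum_i\nu_i/u_i-m$ for all $\nu\ge0$. Therefore
\begin{equation}
H(u)\le12m,\qquad\sum_i\nu_i/u_i\le m+H(\nu)/12 .\label{eq:center}
\end{equation}
For $\nu\in\Theta_F$, let $\mathcal C=\{j:a_j^\top\nu<d_j/4\}$ and $c=\sum_{j\in\mathcal C}a_j$. Both depend on $\nu$. By (\ref{eq:cs}), $I_{A,F}(\nu)\preceq4Q_F+\diag(c_i/\nu_i)_{i\in F}$. Expanding the determinant in principal minors gives
\begin{equation}
\{\det I_{A,F}(\nu)\}^{1/2}\le\sum_{U\subset F}2^{|U|}(\det Q_U)^{1/2}\prod_{i\in F\setminus U}(c_i/\nu_i)^{1/2}.\label{eq:minors}
\end{equation}
For $j\in\mathcal C$, we have $\sqrt{\mu_j}\le2\{\sqrt{\mu_j}-(a_j^\top\nu)^{1/2}\}+\sqrt{w_j}$. The triangle inequality then gives
\[
(c^\top u)^{1/2}\le H(u)^{1/2}+\Big(\sum_{j\in\mathcal C}\mu_j\Big)^{1/2}\le2H(\nu)^{1/2}+(1+\sqrt{12})\sqrt m ,
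\]
so $c^\top u\le8H(\nu)+40m$. Apply the inequality $\sqrt y\le(48/e)^{1/2}e^{y/96}$ to each $y=c_iu_i$ and use (\ref{eq:center}). We obtain
\begin{equation}
e^{-H(\nu)/4}\prod_{i\in F\setminus U}\Big(\frac{c_i}{\nu_i}\Big)^{1/2}\le e^{17m/12}\,e^{-H(\nu)/12}\prod_{i\in F\setminus U}\Big(\frac{48}{e\,u_i\nu_i}\Big)^{1/2}e^{-\nu_i/u_i}.\label{eq:split}
\end{equation}

Now fix $\nu_{F\setminus U}$ and integrate over $x=Q_U^{1/2}\nu_U$. For $a_{j,U}\ne0$, the vectors $e_j=Q_U^{-1/2}a_{j,U}/(d_jw_j^U)^{1/2}$ have unit length, and $\sum_jw_j^Ue_je_j^\top=\Id$. Moreover, $a_j^\top\nu=\tau_j(e_j^\top x)$, where $\tau_j$ is affine with slope $(d_jw_j^U)^{1/2}$. Put
\[
\varphi_j=1(\tau_j\ge0)\exp\{-(\sqrt{\tau_j}-\sqrt{\mu_j})^2/(12w_j^U)\}.
\]
Substituting $y=\sqrt{\tau_j}$, and using $y\le\sqrt{\mu_j}+(y-\sqrt{\mu_j})_+$ and $\mu_j+w_j^U\le d_j$, we find
\[
\int\varphi_j\le\frac{(48\pi\mu_j)^{1/2}+12(w_j^U)^{1/2}}{d_j^{1/2}}\le K_0:=(48\pi+144)^{1/2}.
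\]
Discard the terms of $H$ with $a_{j,U}=0$. Then (BL) gives $(\det Q_U)^{1/2}\int e^{-H/12}d\nu_U\le K_0^{|U|}$. Each factor in the last product of (\ref{eq:split}) has integral $(48\pi/e)^{1/2}$. Summing (\ref{eq:minors}) over all pairs $U\subset F$, we get
\[
\int e^{-H/4}dJ_A\le e^{17m/12}\Big\{1+\frac{2K_0}{\sqrt{2\pi}}+\Big(\frac{24}e\Big)^{1/2}\Big\}^m .
\]
The expression in braces is less than $1+13.8+3<18$, which proves (\ref{eq:volume}).

\medskip\noindent
{\it Step 5: the maximum of the likelihood ratio.}
The function $f$ is log-concave on the orthant. Let it attain its maximum $f^*$ at $\nu^*$. Contracting the orthant first toward $\nu^*$ and then toward $\la$ gives
\[
\int f^{1/2}d\nu\ge2^{-m}(f^*)^{1/4}\int f^{1/4}d\nu\ge4^{-m}(f^*)^{1/4}\int f\Big(\frac{\la+\nu}2\Big)^{1/4}d\nu .
\]
(A similar contraction is used for covering numbers by Compton et al.\ 2026.) Let $v=\int e^{-H/2}d\nu$. Since $E[f(\nu)^{1/2}]=e^{-H(\nu)/2}$, the expected logarithm of the first integral is at most $\log v$. From $\psi(y)\le(y-1)^2/y$ we get $\psi((1+t)/2)\le(\sqrt t-1)^2$, and hence $E[\log f((\la+\nu)/2)]\ge-H(\nu)$. Jensen's inequality with the density $e^{-H/2}/v$ now shows that the expected logarithm of the last integral is at least $\log v$. Therefore
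\begin{equation}
E[\log f^*]\le8m\log2 .\label{eq:wilks}
\end{equation}

\medskip\noindent
{\it Step 6: conclusion.}
The function $\log(m+y^2)$ is $m^{-1/2}$-Lipschitz, and $|\La(\nu)^{1/2}-\La(\la)^{1/2}|\le H(\nu)^{1/2}$. Thus $\log\{\omega(\nu)/\omega(\la)\}\le\{mH(\nu)\}^{1/2}\le m+H(\nu)/4$. The integral in the theorem is consequently at most $e^m(f^*)^{1/2}\int f^{1/2}e^{H/4}dJ_A$. By Jensen's inequality, (\ref{eq:volume}) and (\ref{eq:wilks}), its expected logarithm is at most
\[
\Big(1+4\log2+\log18+\frac{17}{12}\Big)m<\frac{33}4m .
\]
This proves the upper bound. \qed

\pf{Theorem \ref{thm:main}}
Under a proper prior, the smallest Bayes risk is $\MI(\la;Y|X)$. Take $\la=n\theta$, with $\theta$ uniform on a small box around a point $\la_0>0$. By (CB),
\[
\MI(\la;Y|X)=\MI(\theta;X,Y)-\MI(\theta;X)\to\frac12E\Big[\log\frac{\det\{I_A(\theta)+I_B(\theta)\}}{\det I_A(\theta)}\Big].
\]
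Shrinking the box and varying $\la_0$ gives $V\ge G$.

For the rest, assume $G<\infty$. Let $\omega(\nu)=(m+\sum_ja_j^\top\nu)^{-m}$, where the sum is over the rows of $A$. For $\la>0$,
\[
R(\la,\ph_A)=E_\la\Big[\log\int\frac{p(X|\nu)\omega(\nu)}{p(X|\la)\omega(\la)}J_A(d\nu)\Big]-E_\la\Big[\log\int\frac{p(X,Y|\nu)\omega(\nu)}{p(X,Y|\la)\omega(\la)}J_A(d\nu)\Big].
\]
The first expectation is at most $33m/4$ by Theorem \ref{thm:marginal}. In the second, use $J_A\ge e^{-G}J_T$ from Lemma \ref{lem:prior}, and apply Theorem \ref{thm:marginal} to $T$ with $\mathcal S$ the rows of $A$. This expectation is then at least $-G-37m/4$. Hence $R(\la,\ph_A)\le G+18m$. The bound extends to the boundary by Fatou's lemma, because
\[
R(\la,\ph_A)=\sum_{x,y}p(x|\la)\Big\{p(y|\la)\log\frac{p(y|\la)}{\ph_A(y;x)}-p(y|\la)+\ph_A(y;x)\Big\}
\]
is a sum of nonnegative continuous functions of $\la$.

Finally, $\pi_A$ is proper, its Bayes risk is finite, and every $x$ has positive marginal probability. So $\ph_A$ is the unique Bayes rule and is admissible. \qed

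\pf{Theorem \ref{thm:sharp}}
It suffices to find one pair of designs, in some dimension $m_0$, and a prior whose Bayes risk is at least $G+1$. Indeed, $G$ is additive over block diagonal designs, and so is the Bayes risk under product priors. Leftover coordinates can be given the block $A=B=\Id$ and the priors used in the preceding proof.

\medskip\noindent
{\it The designs.}
Let $\beta\ge4$ be an integer, $q=\beta^2$ and $\kappa=\beta^{-1/2}$. Below, $O(1)$ is bounded by an absolute constant. Let $\mathcal V$ be a $(1/\beta)$-net of the unit sphere of $\mathbb R^5$ with $|\mathcal V|\le(3\beta)^5$. Its convex hull contains the ball of radius $1-1/\beta$. The parameters are $\la_v$ for $v\in\mathcal V$ and $\la_i$ for $i=1,\dots,q$. Put
\[
L=\sum_v\la_v,\qquad x=\sum_v\la_vv,\qquad\Sigma=\sum_v\la_vvv^\top,\qquad z_i=L+\la_i .
\]
For an integer $n$, let $X=(X',X'')$ and $Y$ consist of
\[
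X'_v\sim\Po(\la_v),\qquad X''_i\sim\Po(nz_i),\qquad Y_{i,k,\pm}\sim\Po\big(n^2(z_i\pm\kappa x_k)/10\big),\quad k=1,\dots,5 .
\]
All coefficients of $\la$ are nonnegative, and $A$ is square and invertible.

Let $n^2W$ be the information in $Y$ about $\theta=(z,x)$, and let $t_{ik}=\kappa x_k/z_i$, so that $|t_{ik}|\le\kappa$. The quadratic form of $W$ at $(\alpha,b)\in\mathbb R^q\times\mathbb R^5$ is
\[
\frac15\sum_{i,k}\frac1{z_i}\Big\{\frac{(\alpha_i-\kappa t_{ik}b_k)^2}{1-t_{ik}^2}+\kappa^2b_k^2\Big\}.
\]
The $z$ block is diagonal, with entries $(5z_i)^{-1}\sum_k(1-t_{ik}^2)^{-1}$. Its Schur complement lies between $(\kappa^2/5)(\sum_iz_i^{-1})\Id$ and $(1-\kappa^2)^{-1}$ times that matrix. Let $D=\diag(z_i)$. Since $q\kappa^4=1$,
\begin{equation}
\log(\det W\det D)=\frac1{5\beta}\sum_{i=1}^q\frac{|x|^2}{z_i^2}+5\log\Big(\frac1\beta\sum_{i=1}^q\frac1{z_i}\Big)+O(1).\label{eq:W}
\end{equation}

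\medskip\noindent
{\it An upper bound for $G$.}
The information in $X$ is diagonal in the coordinates $((\la_v)_v,z)$, and its inverse induces the covariance $\diag(D/n,\Sigma)$ on $\theta$. Hence
\[
\det(\Id+I_A^{-1}I_B)=n^{q+10}\det\{\diag(n^{-1}\Id_q,n^{-2}\Id_5)+W\diag(D,\Sigma)\}.
\]
For fixed $\beta$, the entries of $W\diag(D,\Sigma)$ are bounded uniformly in $\la$, because $L\le z_i$. So the last determinant converges uniformly to $\det W\det D\det\Sigma$ as $n\to\infty$.

Let $y=1-|x|^2/L^2$. The matrix $\Sigma/L$ has trace $1$ and largest eigenvalue at least $1-y$, so $\det\Sigma\le L^5y^4$. By (\ref{eq:W}) and $z_i\ge L$,
\[
\log(\det W\det D\det\Sigma)\le\frac{\beta(1-y)}5+5\log\beta+4\log y+O(1)\le\frac\beta5+\log\beta+O(1).
\]
For all sufficiently large $n$, it follows that
\begin{equation}
G\le\frac{q+10}2\log n+\frac\beta{10}+\frac12\log\beta+O(1).\label{eq:Gup}
\end{equation}

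\medskip\noindent
{\it A lower bound for the Bayes risk.}
Fix $L=1/10$. Independently, let each $z_i/L$ be uniform on $[1,1+1/\beta]$, and let $x/L$ be uniform on the shell with radii $1-2/\beta$ and $1-1/\beta$. Choose $\la_v\ge0$ as measurable functions of $x$ with $\sum_v\la_v=L$ and $\sum_v\la_vv=x$. Then
\[
\MI(\la;Y|X)\ge\MI(\theta;Y)-\MI(z;X'')-\MI(\la;X').
\]
Comparing $X'$ with independent $\Po(L/|\mathcal V|)$ variables gives $\MI(\la;X')\le L\log|\mathcal V|\le\frac12\log(3\beta)$. The logarithm of the volume of the shell is $-\log\beta+O(1)$. On the support of the prior, (\ref{eq:W}) equals $\beta/5+5\log\beta+O(1)$. Applying (CB) to $Y$ and to $X''$, we get, for all sufficiently large $n$,
\begin{align*}
\MI(\la;Y|X)&\ge\frac{q+10}2\log n-\log\beta+\frac12E[\log(\det W\det D)]-\frac12\log\beta-O(1)\\
&=\frac{q+10}2\log n+\frac\beta{10}+\log\beta-O(1).
\end{align*}
This exceeds the right-hand side of (\ref{eq:Gup}) by $\frac12\log\beta-O(1)$. Taking first $\beta$ and then $n$ large finishes the proof. \qed

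\pf{Theorem \ref{thm:strata}}
Let $u_j$ be the unit vector proportional to $(\sqrt{\la_i}\,1(i\in S_j))_i$. Then
\[
N:=\diag(\la)^{1/2}I_A(\la)\,\diag(\la)^{1/2}=\sum_jr_ju_ju_j^\top .
\]
Let $\gamma_1\ge\dots\ge\gamma_m$ be the eigenvalues of $N$. Then $G$ is the supremum of $\sum_k\phi(\gamma_k)$, where $\phi(t)=\frac12\log(1+s/t)$ is convex. If $\la_{\sigma(k)}=\varepsilon^k$ and $\varepsilon\to0$, then $N$ tends to a diagonal matrix with entries $r_k^\sigma$. So $G$ is at least the stated maximum.

Conversely, let $\Pi_k$ project onto the first $k$ eigenvectors of $N$. The sets in (L) define a random ordering $\sigma$ by $T_k=\{\sigma(1),\dots,\sigma(k)\}$. The eigenvalues of $(\Id-\Pi_k)_{S_j}$ lie in $[0,1]$, so its determinant is at most its smallest eigenvalue, and hence at most $1-u_j^\top\Pi_ku_j$. Therefore
\[
\sum_{l\le k}E[r_l^\sigma]=\sum_jr_jP(T_k\cap S_j\ne\emptyset)\ge\sum_jr_ju_j^\top\Pi_ku_j=\sum_{l\le k}\gamma_l ,
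\]
with equality for $k=m$. Thus $(E[r_k^\sigma])_k$ majorizes $(\gamma_k)_k$. By the inequalities of Karamata and Jensen, $\sum_k\phi(\gamma_k)\le E[\sum_k\phi(r_k^\sigma)]$, which proves the theorem. \qed

\pf{Proposition \ref{prp:jeff}}
For part (i), the only nonzero eigenvalue of $I_A^{-1}I_B$ is $s$, and $\ph^{\rm J}(0;0)=(1+s)^{-m/2}$.

For part (ii), put $\mu=A\la$. The Jeffreys prior is $\prod_j\mu_j^{-1/2}d\mu$, restricted to the set where $\mu_1,\mu_2,\mu_3$ satisfy the triangle inequalities. The marginal of $Z\sim\Po(t\mu)$ is
\[
M_t(z)=\eta(z)\prod_{j=1}^3\frac{\Gamma(z_j+1/2)}{t^{1/2}z_j!},
\]
where $\eta(z)$ is the probability that independent ${\rm Ga}(z_j+1/2,1)$ variables satisfy those inequalities. Take $\la=(0,0,1)$, so that $\mu=(0,1,1)$, and let $C(t)=E[\log\{p(Z|\mu)/M_t(Z)\}]$. This is finite, and by sufficiency the risk is $C(1+s)-C(1)$. Stirling's formula gives $C(t)=\frac32\log t-E[\log\eta(Z)]+O(1)$.

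Averaged over $Z$, the gamma variables are distributed as $\{(2t\mu_j)^{1/2}+\xi_j\}^2/2$ with independent standard normal $\xi_j$. Hence
\[
E[\eta(Z)]\le P\big(|\xi_2-\xi_3|\,|2\sqrt{2t}+\xi_2+\xi_3|\le\xi_1^2\big)=O(t^{-1/2}).
\]
By Jensen's inequality, $C(t)\ge2\log t-O(1)$, and the result follows. \qed

\end{document}
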